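\documentclass[10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{lma}{Lemma}
\theoremstyle{definition}
\newtheorem{exm}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Bmax}{B_{\rm max}}
\newcommand{\Pmax}{P_{\rm max}}
\newcommand{\Pavg}{P_{\rm avg}}
\newcommand{\Rmax}{R_{\rm max}}
\newcommand{\gmax}{\gamma_{\rm max}}
\newcommand{\sN}{\mathcal{N}}
\newcommand{\sNR}{\mathcal{N}_{\rm R}}
\newcommand{\sNNR}{\mathcal{N}_{\rm NR}}
\newcommand{\NNR}{N_{\rm NR}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\sZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle_K}
\newcommand{\PW}{P^{\rm W}}
\newcommand{\PL}{P^{\rm L}}

\begin{document}
\title{A Short Proof of Near-Optimality for Power Control and Scheduling under Hard Deadline Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
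\maketitle

\begin{abstract}
We consider a downlink that carries real-time (RT) packets with one-slot deadlines and buffered non-real-time (NRT) packets over bounded i.i.d.\ fading channels, under peak and average power limits. A theorem of Ewaisha and Tepedelenlio\u{g}lu states that, if the constraints are feasible, their Lambert-Strict algorithm meets them and comes within $O(1/\Bmax)$ of the best NRT sum throughput, where $\Bmax$ is the admission threshold. We give a short, self-contained proof for expected time averages. One identity solves the per-slot problem, and one averaged inequality replaces the comparison with an optimal policy. A further argument, based on Hoffman's bound, gives the same guarantees with probability one. We take the algorithm's scalar search to be exact. Apart from misprints, we correct the statement in two places: the peak rate in the constant includes the channel gain, and the lower limit is taken after summing over users. Examples show that neither correction can be omitted.
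\end{abstract}

\section{Introduction}
A real-time packet is useful only if it arrives by its deadline. A base station that also carries ordinary data must therefore divide its time and energy between traffic that cannot wait and traffic that can wait for a better channel.

Scheduling under deadlines has a substantial literature. In \cite{HBK} the authors characterize the delivery ratios achievable over unreliable links, and fading is treated in \cite{HK}. The authors of \cite{JS} serve elastic and inelastic traffic together. Ewaisha and Tepedelenlio\u{g}lu add power control, for on-off channels in \cite{ETonoff} and for continuous fading in \cite{ET}. The main theorem of the latter, \cite[Theorem 4]{ET}, says that their Lambert-Strict algorithm is feasible and nearly optimal whenever the problem is feasible. Its proof is deferred to \cite{ETlong}.

The existing argument has two parts. For a single slot, \cite{ETlong} reduces to one NRT user by an exchange argument, differentiates a Lagrangian, and examines the cases of complementary slackness. Across slots, it compares the algorithm with a genie-aided optimal policy. The shortest general treatment of this second part that we know is \cite[Sec.~II]{NeelySimple}. It forms the convex set of averages produced by stationary randomized policies, and imports from \cite{NeelyBook} the theorem that optimizing over its closure is equivalent to the original problem. It then passes to a limit of such policies in the drift bound.

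This paper makes the following contributions, for the model and the corrected statement of Sections \ref{Model} and \ref{Problem}.
\begin{itemize}
\item We solve the per-slot problem with the identity \eqref{Identity}, whose terms the algorithm maximizes one at a time. This certifies the water-filling power, the choice of a single NRT user and the Lambert powers together, peak limit included.
\item We obtain the long-run guarantees by averaging inequality \eqref{Weak}. No stationary policy, achievable region or optimal policy is needed. The proof for expected averages uses only elementary calculus and probability.
\item We prove the guarantees with probability one as well, still assuming only feasibility. The general sample-path result \cite[Theorem 2]{NeelyProb} requires a strictly negative drift, which feasibility does not supply.
\end{itemize}

The algorithm and its power formulas are due to \cite{ET}, and the swap that justifies its pruning follows the on-off argument of \cite{ETlong}. The quadratic drift is standard \cite{NeelyBook}. The use of a Lagrangian as a certificate without convexity goes back to \cite{Everett}, and the Lambert minimizer of energy per bit is familiar from work on energy efficiency \cite{Isheden}. Our averaged inequality is weak duality, as used for stochastic dual subgradient methods \cite{Ribeiro}, applied directly to arbitrary policies. The simplification comes from the way these tools are combined.

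Section \ref{Model} describes the model and Section \ref{Problem} states the problem. The main theorem is proved in Section \ref{Proof} and its sample-path form in Section \ref{Paths}. Section \ref{Examples} justifies the two corrections, and Section \ref{Conclusion} concludes.

\section{System Model}
\label{Model}
Time is divided into slots $k=1,2,\dots$ of length $T$. The finite user set $\sN$ consists of the RT users $\sNR$ and the NRT users $\sNNR$, with $\NNR\triangleq|\sNNR|\geq1$. In slot $k$, user $i$ has channel gain $\gamma_i(k)\in[0,\gmax]$ and receives $a_i(k)\in\{0,1\}$ new packets of $L$ bits, where $\E[a_i(k)]=\lambda_i$. The states $\omega(k)\triangleq(a_i(k),\gamma_i(k))_{i\in\sN}$ are i.i.d.\ over $k$, and $\omega(k)$ is observed at the start of slot $k$. Logarithms are natural, all queues start empty, and we drop the index $k$ when the slot is clear.

\subsection{Packet Arrival Model}
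An RT packet is lost unless it is sent in the slot of its arrival. For an NRT user, the base station admits $r_i\in\{0,a_i\}$ packets to a buffer holding $Q_i$ bits. The total number admitted in the slot is $f\triangleq\sum_{i\in\sNNR}r_i$.

\subsection{Service Model}
User $i$ is given a time $\mu_i\geq0$ and a power $P_i\in[0,\Pmax]$, which yields the rate $R_i\triangleq\log(1+\gamma_iP_i)$. The served RT users form a set $\sS\subseteq\{i\in\sNR:a_i=1\}$, and $\one_i$ indicates that $i\in\sS$. We require
\begin{equation}
\sum_{i\in\sN}\mu_i=T,\qquad \mu_iR_i=L\quad(i\in\sS),
\label{Slot}
\end{equation}
and $\mu_i=0$ for the other RT users. Idle time is assigned to an NRT user at zero power. An \emph{action} is a choice of $(\sS,\mu,P,r)$ that obeys these rules, so the available actions depend only on $\omega$. A \emph{policy} chooses an action in every slot.

The buffers evolve as $Q_i(k+1)=(Q_i+Lr_i-\mu_iR_i)^+$. The power spent and the number of NRT packets delivered in a slot are
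\[
p\triangleq\frac1T\sum_{i\in\sN}\mu_iP_i,\quad
D\triangleq\frac1L\sum_{i\in\sNNR}\min(\mu_iR_i,\,Q_i+Lr_i).
\]
Every admitted bit has been delivered or is still buffered, so
\begin{equation}
\sum_{k=1}^KD(k)=\sum_{k=1}^Kf(k)-\frac1L\sum_{i\in\sNNR}Q_i(K+1).
\label{Conserve}
\end{equation}

\section{Problem Formulation}
\label{Problem}
Write $\av{z}\triangleq\frac1K\sum_{k=1}^Kz(k)$. Given delivery ratios $q_i\in[0,1]$ and a power budget $\Pavg$, the problem is
\begin{align}
\text{maximize}\quad&\overline R\triangleq\liminf_{K\to\infty}\E\av{D}\label{Obj}\\
\text{subject to}\quad&\limsup_{k\to\infty}\E[Q_i(k)]<\infty,\quad i\in\sNNR,\label{Stable}\\
&\liminf_{K\to\infty}\E\av{\one_i}\geq\lambda_iq_i,\quad i\in\sNR,\label{QoS}\\
&\limsup_{K\to\infty}\E\av{p}\leq\Pavg.\label{Power}
\end{align}
A policy is \emph{feasible} if it satisfies \eqref{Stable}--\eqref{Power}, and $R^*$ is the supremum of $\overline R$ over feasible policies. With $\Rmax\triangleq\log(1+\gmax\Pmax)$, the constant in the theorem is
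\[
C_1\triangleq\sum_{i\in\sNR}(q_i^2+1)+\Pmax^2+\Pavg^2+\NNR(L^2+T^2\Rmax^2).
\]

This formulation relates to that of \cite{ET} as follows.
\begin{itemize}
\item The averages in \cite{ET} are written along sample paths but analyzed through expectations. We prove both versions. By Fatou's lemma, a policy that satisfies \eqref{Stable} and meets the other constraints almost surely is feasible here, and its expected sample-path sum rate is at most $R^*$. Thus $R^*$ serves as the benchmark for both.
\item Our rates are in packets per slot, as in \cite{ETonoff}, without the extra $1/T$ printed in \cite{ET}. We count delivered bits. Under the heavy-traffic assumption of \cite{ET} these equal the offered bits $\mu_iR_i$, but we do not need that assumption.
\item The value $\Rmax=\log(1+\Pmax)$ printed in \cite{ET} is the peak rate for $\gmax=1$. For general gains the theorem fails with that value (Example \ref{ExRate}).
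\item In \cite{ET} the lower limit is taken for each user before summing. This agrees with our order when the users' averages converge. Otherwise the bound can fail in that order (Example \ref{ExSum}).
\end{itemize}

\section{Proposed Proof}
\label{Proof}
The proof has three steps. We first bound the mean value of a per-slot problem from below. We then show what an algorithm gains by attaining that value in every slot. Finally, we check that the Lambert-Strict algorithm attains it.

\subsection{Problem Decoupling Across Time Slots}
To each action attach the vector
\[
y\triangleq\big((a_iq_i-\one_i)_{i\in\sNR},\ (Lr_i-\mu_iR_i)_{i\in\sNNR},\ p-\Pavg\big).
\]
Since $(s-t)^2\leq s^2+t^2$ for $s,t\geq0$, its Euclidean norm satisfies $\|y\|^2\leq C_1$. The buffers and the virtual queues $Y_i$ and $X$ of \cite{ET} form a vector $U=(Y,Q,X)$ with
\begin{equation}
U(1)=0,\qquad U(k+1)=(U(k)+y(k))^+.
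\label{Update}
\end{equation}
Dropping the positive part and summing gives, in each coordinate,
\begin{equation}
\av{y}\leq U(K+1)/K.
\label{Telescope}
\end{equation}
Let $V\triangleq L\Bmax$. For a deterministic vector $u\geq0$, define
\[
h(u,\omega)\triangleq\max_{\text{actions}}\,(Vf-u\cdot y),\qquad g(u)\triangleq\E[h(u,\omega)].
\]
Section \ref{PerSlot} constructs a maximizer explicitly, which also shows that $h$ is measurable.

\begin{lma}
\label{Dual}
If a feasible policy exists, then $g(u)\geq VR^*$ for every $u\geq0$.
\end{lma}
\begin{proof}
Under any policy, $h(u,\omega(k))\geq Vf(k)-u\cdot y(k)$. Taking expectations and averaging gives
\begin{equation}
g(u)\geq V\,\E\av{f}-u\cdot\E\av{y}.
\label{Weak}
\end{equation}
For a feasible policy, every coordinate of $\E\av{y}$ has upper limit at most $0$. This follows from \eqref{QoS} and \eqref{Power} for the virtual queues, and from \eqref{Stable} and \eqref{Telescope} for the buffers. Also $\av{f}\geq\av{D}$ by \eqref{Conserve}. Letting $K\to\infty$ gives $g(u)\geq V\overline R$, and we take the supremum over feasible policies.
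\end{proof}

\subsection{Applying the Lyapunov Drift}
Consider a causal algorithm whose action attains $h(U(k),\omega(k))$ in every slot. Squaring \eqref{Update} gives
\begin{multline*}
\tfrac12\|U(k+1)\|^2-\tfrac12\|U(k)\|^2\leq U(k)\cdot y(k)+\tfrac12C_1\\
=Vf(k)-h(U(k),\omega(k))+\tfrac12C_1 .
\end{multline*}
Because $\omega(k)$ is independent of $U(k)$, the mean of $h(U(k),\omega(k))$ is $\E[g(U(k))]$. For a feasible problem this is at least $VR^*$ by Lemma \ref{Dual}. Summing over $k\leq K$ and dividing by $VK$, we obtain
\begin{equation}
\frac{\E\|U(K+1)\|^2}{2VK}\leq\E\av{f}-R^*+\frac{C_1}{2V}.
\label{Master}
\end{equation}
Both the constraints and the throughput bound will be read from this inequality.

\subsection{Solution of the Per-Slot Problem}
\label{PerSlot}
Fix a slot and put $x\triangleq X/T$. Up to terms that do not depend on the action, $Vf-U\cdot y$ equals $L\sum_{i\in\sNNR}(\Bmax-Q_i)r_i+\Psi$, where
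\[
\Psi\triangleq\sum_{i\in\sS}Y_i+\sum_{i\in\sNNR}Q_i\mu_iR_i-x\sum_{i\in\sN}\mu_iP_i .
\]
Charge each user a price $\nu\geq0$ per unit of time. By \eqref{Slot}, every action satisfies
\begin{multline}
\Psi=\nu T+\sum_{i\in\sS}\Big(Y_i-L\,\frac{xP_i+\nu}{R_i}\Big)\\
+\sum_{i\in\sNNR}\mu_i\,(Q_iR_i-xP_i-\nu).
\label{Identity}
\end{multline}
Each power now occurs in a single term. The water-filling and Lambert powers are
\begin{align*}
\PW_i&\triangleq\min\big((Q_i/x-1/\gamma_i)^+,\ \Pmax\big),\\
\PL_i(\nu)&\triangleq\min\Big(\frac{e^{1+W_0((\gamma_i\nu/x-1)/e)}-1}{\gamma_i},\ \Pmax\Big),
\end{align*}
where $W_0$ is the inverse of $w\mapsto we^w$ on $[-1,\infty)$. Both powers are taken to be $\Pmax$ when $x=0$. We set $\PW_i=0$ when $\gamma_i=0<x$, and we use $\PL_i$ only when $\gamma_i>0$. Since $e^{1+W_0(s/e)}=s/W_0(s/e)$ for $s\neq0$, the power $\PL_i$ is that of \cite[Theorem 1]{ET} with $\tilde\phi=\nu/x$.

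\begin{lma}
\label{Scalar}
The power $\PW_i$ maximizes $Q_iR_i-xP_i$ on $[0,\Pmax]$. The power $\PL_i(\nu)$, if positive, minimizes $(xP_i+\nu)/R_i$ on $(0,\Pmax]$.
\end{lma}
\begin{proof}
The cases $x=0$ and $\gamma_i=0$ are immediate. Otherwise, the derivative of the first function has the sign of $Q_i/x-1/\gamma_i-P_i$. With $w\triangleq R_i-1>-1$, the derivative of the second has the sign of $we^w-(\gamma_i\nu/x-1)/e$. This expression increases with $P_i$ and vanishes at $w=W_0((\gamma_i\nu/x-1)/e)$.
\end{proof}

Let $i^*$ be an NRT user for which the maximum of $Q_iR_i-xP_i$ is largest, and call this value $\psi\geq0$. Say that $\sS\subseteq\{i\in\sNR:a_i=1\}$ \emph{fits} if its packets can be sent within time $T$ at peak power. The RT set of every action fits.

For a set that fits, let
\[
\tau_\sS(\nu)\triangleq\sum_{i\in\sS}\frac{L}{\log(1+\gamma_i\PL_i(\nu))}\in[0,\infty],
\]
and choose $\nu$ such that
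\begin{equation}
\nu\geq\psi,\quad\tau_\sS(\nu)\leq T,\quad(\nu-\psi)(T-\tau_\sS(\nu))=0.
\label{Price}
\end{equation}
Such a price exists. The function $\tau_\sS$ is continuous, and it is at most $T$ for large $\nu$, when all the powers equal $\Pmax$. Hence the least $\nu\geq\psi$ with $\tau_\sS(\nu)\leq T$ satisfies \eqref{Price}. The \emph{candidate} for $\sS$ serves each $i\in\sS$ at power $\PL_i(\nu)$, and gives the remaining time $T-\tau_\sS(\nu)$ to $i^*$ at power $\PW_{i^*}$.

\begin{algorithm}
\caption{Lambert-Strict algorithm of \cite{ET}, one slot}
\label{Alg}
\begin{algorithmic}[1]
\STATE For $i\in\sNNR$, admit an arriving packet exactly when $Q_i<\Bmax$.
\STATE List the sets $\sS$ that fit.
\STATE Discard $\sS$ if there are $j\in\sS$ and $i\in\sNR\setminus\sS$ with $a_i=1$, $Y_i>Y_j$ and $\gamma_i>\gamma_j$.
\STATE Among the candidates for the remaining sets, use one with the largest $\Psi$.
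\STATE Update the queues by \eqref{Update}.
\end{algorithmic}
\end{algorithm}

Ties may be broken by any causal rule, possibly randomized. The search for $\phi=\nu-\psi$ in \cite{ET} is understood to solve \eqref{Price} exactly, and RT users without a packet are ignored, as in \cite{ETlong}. We have restored the factor $T$ in the water level $Q_i/x=TQ_i/X$. We also compute $\psi$ and $\Psi$ from their definitions, since their expansions in \cite{ET} contain misprints.

\begin{thm}
\label{SlotThm}
For every $U\geq0$ and every $\omega$, the action of Algorithm \ref{Alg} attains $h(U,\omega)$.
\end{thm}
\begin{proof}
Step 1 maximizes $\sum_i(\Bmax-Q_i)r_i$, so only $\Psi$ remains. Fix a set $\sS$ that fits, and use its price $\nu$ in \eqref{Identity}. By Lemma \ref{Scalar}, the candidate maximizes every term of the first sum. The second sum is at most $0$ for every action, because $\nu\geq\psi$. For the candidate it equals $(T-\tau_\sS(\nu))(\psi-\nu)=0$. So the candidate is best among the actions that serve $\sS$.

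There are finitely many sets, so some candidate is best among all actions. Its set survives Step 3. Otherwise we could serve $i$ in place of $j$ at power $P_j\gamma_j/\gamma_i$. This takes the same time and less energy, and it replaces $Y_j$ by the larger $Y_i$, so it would increase $\Psi$.
\end{proof}

We can now prove the main theorem. The gap below is half the gap $C_1/(L\Bmax)$ stated in \cite{ET}, and matches the normalization of the constant in \cite{ETlong}.

\begin{thm}
\label{Main}
Suppose that problem \eqref{Obj}--\eqref{Power} is feasible, and let $\Bmax>0$. Then Algorithm \ref{Alg} keeps $Q_i(k)<\Bmax+L$ for all $i\in\sNNR$ and all $k$, satisfies \eqref{Stable}--\eqref{Power}, and achieves
\[
\overline R\geq R^*-\frac{C_1}{2L\Bmax}.
\]
\end{thm}
\begin{proof}
A buffer grows only when it is below $\Bmax$, and then by at most $L$. This gives the buffer bound and \eqref{Stable}.

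By Theorem \ref{SlotThm}, inequality \eqref{Master} holds. Its right side is bounded because $f\leq\NNR$, so
\begin{equation}
\E\|U(K+1)\|^2=O(K).
\label{Moment}
\end{equation}
Thus $\E[U(K+1)]/K\to0$, and \eqref{Telescope} gives \eqref{QoS} and \eqref{Power}.

The left side of \eqref{Master} is nonnegative, so $\E\av{f}\geq R^*-C_1/(2V)$. By \eqref{Conserve} and the buffer bound, $\av{D}=\av{f}-O(1/K)$. The throughput bound follows.
\end{proof}

\section{Sample-Path Results}
\label{Paths}
The proof for expected averages is complete. We now remove the expectations. The difficulty is that the virtual queues may be unbounded when a constraint has no slack, and \eqref{Moment} is then too weak to control the noise in the drift.

We therefore measure the distance from $U$ to a cone of tight RT constraints, rather than to the origin. Lyapunov functions of this kind are used to prove state-space collapse \cite{ES,MS}. The passage from a higher moment to a martingale estimate follows the pattern of \cite{NeelyProb}. The one outside result needed is Hoffman's bound \cite{Hoffman}: for every real matrix $A$ there is $H<\infty$ such that
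\[
\operatorname{dist}(v,\{z:Az\leq0\})\leq H\,\|(Av)^+\|_\infty\quad\text{for all }v.
\]

\begin{thm}
\label{PathThm}
Suppose that problem \eqref{Obj}--\eqref{Power} is feasible, and let $\Bmax>0$. Under Algorithm \ref{Alg}, with probability one,
\begin{gather*}
\liminf_{K\to\infty}\av{\one_i}\geq\lambda_iq_i\ \ (i\in\sNR),\quad
\limsup_{K\to\infty}\av{p}\leq\Pavg,\\
\liminf_{K\to\infty}\av{D}\geq R^*-\frac{C_1}{2L\Bmax}.
\end{gather*}
\end{thm}
\begin{proof}
We use the classical device of passing to squares. If $\E[Z_K^2]=O(K)$, then $\sum_n\E[(Z_{n^2}/n^2)^2]<\infty$, so $Z_K/K\to0$ almost surely along $K=n^2$. Moreover, the averages of a bounded sequence have the same upper and lower limits along the squares as along all $K$.

Take $Z_K=\|U(K+1)\|$. The first two claims then follow from \eqref{Moment}, \eqref{Telescope} and the strong law $\av{a_i}\to\lambda_i$. The last claim is trivial if $R^*=0$, so assume $R^*>0$. Below, $c_1,c_2,\dots$ are positive constants that do not depend on $k$.

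\emph{i) The cone.} Define
\[
G(Y)\triangleq\E\Big[\max_{\sS\text{ fits}}\sum_{i\in\sS}Y_i\Big]-\sum_{i\in\sNR}\lambda_iq_iY_i .
\]
The family of sets that fit takes finitely many values, so $G$ is a maximum of finitely many linear forms. Let
\[
\sZ\triangleq\{(Y,0,0):Y\geq0,\ G(Y)\leq0\},
\]
and let $d_k$ be the distance from $U(k)$ to $\sZ$. Hoffman's bound gives
\begin{equation}
d_k\leq H\,G(Y(k))^++\|Q(k)\|+X(k).
\label{Hoff}
\end{equation}

Fix $u=(Y,Q,X)\geq0$. Admitting nothing and serving the best set at peak power shows that $g(u)\geq G(Y)-\Pmax X$.

Next, take a feasible policy with throughput $\rho>0$. Alter each of its actions by setting all admissions and all NRT powers to zero. The RT coordinates of $y$ are unchanged and the buffer coordinates vanish. Since $R_i\leq\gmax P_i$, the power coordinate falls by at least $LD/(T\gmax)$. Applying \eqref{Weak} to the altered actions and letting $K\to\infty$ gives $g(u)\geq XL\rho/(T\gmax)$.

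Thus $X$ and $G(Y)^+$ are both bounded by constant multiples of $g(u)$. The buffers are bounded, so \eqref{Hoff} yields
\begin{equation}
g(U(k))\geq c_1d_k-c_2.
\label{Sharp}
\end{equation}

\emph{ii) The drift.} Let $\E_k$ denote expectation given the history before slot $k$, and let $z$ be the point of $\sZ$ nearest to $U(k)$. Since $z\geq0$, taking positive parts does not increase the distance to $z$. Hence
\[
d_{k+1}^2\leq d_k^2+2(U(k)-z)\cdot y(k)+C_1.
\]
The served set always fits, so the definition of $\sZ$ gives $\E_k[-z\cdot y(k)]\leq0$. Put $\eta_k\triangleq\frac12(d_{k+1}^2-d_k^2)-Vf(k)$. By Theorem \ref{SlotThm},
\begin{equation}
\E_k[\eta_k]\leq\tfrac12C_1-g(U(k)).
\label{ConeDrift}
\end{equation}

\emph{iii) The noise.} We have $|d_{k+1}-d_k|\leq\sqrt{C_1}$, so $|\eta_k|\leq c_3(1+d_k)$. The identity
\[
t^3-s^3=\tfrac32s(t^2-s^2)+(t-s)^2(t+s/2)
\]
shows that $d_{k+1}^3-d_k^3\leq3d_k\eta_k+c_4(1+d_k)$. Together with \eqref{Sharp} and \eqref{ConeDrift}, this gives
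\[
\E_k[d_{k+1}^3-d_k^3]\leq c_5-c_1d_k^2 .
\]
Summing, with $d_1=0$, we obtain $\sum_{k\leq K}\E[d_k^2]=O(K)$. The martingale $M_K\triangleq\sum_{k\leq K}(\eta_k-\E_k[\eta_k])$ has orthogonal increments, so $\E[M_K^2]\leq\sum_{k\leq K}\E[\eta_k^2]=O(K)$.

Finally, telescoping, \eqref{ConeDrift} and Lemma \ref{Dual} give
\[
-V\av{f}\leq\frac1K\sum_{k=1}^K\eta_k\leq\frac{M_K}{K}+\frac{C_1}{2}-VR^*.
\]
Let $K\to\infty$ along the squares, and use $\av{D}=\av{f}-O(1/K)$.
\end{proof}

\section{Examples}
\label{Examples}
The following examples justify the two corrections in Section \ref{Problem} and play no part in the proofs. Both use discrete gain distributions, which the model allows. In both, $T=L=\Pmax=\Pavg=1$ and every $\lambda_i=1$. Hence $X\equiv0$ and the algorithm transmits at peak power. We write $B$ for $\Bmax$ and take it to be a large multiple of $4$.

\begin{exm}[The constant must depend on the gains]
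\label{ExRate}
Take two NRT users and no RT users. User 2 always has peak rate $1/4$. User 1 has peak rate $2B$ in ``good'' slots, which have probability $1/(4B)$, and peak rate $1/2$ otherwise. Its mean peak rate $m$ is less than $1$. Serving only user 1, and admitting its packets at a rate just below $m$, shows that $R^*=m$.

Under the algorithm, $Q_2\geq B-1$ after finitely many slots. A good slot leaves $Q_1<2$, because either it empties that buffer or user 1 was passed over with $Q_1<1$. During the next $B/4$ slots we then have $Q_1/2<Q_2/4$. Each of these slots that is not good goes to user 2, at a loss of $1/4$. The fraction of such slots tends to $1-e^{-1/16}$ as $B\to\infty$.

The loss therefore stays bounded away from zero, even if offered bits are counted. With $\Rmax=\log(1+\Pmax)$, the claimed gap would tend to zero.
\end{exm}

\begin{exm}[The sum must precede the lower limit]
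\label{ExSum}
Take one RT user with $q=1/2$ and two NRT users, all with peak rate $1$. Then $R^*=1/2$, and a round-robin policy attains it with rate $1/4$ for each NRT user.

Under the algorithm, the pair of buffers eventually stays in $\{(B,B),(B,B-1),(B-1,B)\}$, and $Y=B$ in every second slot. In such a slot the two RT sets tie in Step 4, and \cite{ET} leaves this choice open. It decides whether the next two slots are used in the order RT, NRT or in the order NRT, RT. An RT slot resets the buffers to $(B,B)$.

Break ties between NRT users uniformly at random, as in \cite{ET}. Favor one NRT user by putting the NRT slot first exactly when that user's buffer is strictly longer. Whenever the other user wins a tie, the favored user receives the next NRT slot without a tie. The other user thus gets one third of the NRT slots, or $1/6$ packet per slot.

Now alternate the favored user over sufficiently fast-growing periods. Each user's average has lower limit at most $1/6$, both in expectation and almost surely. The sum of the lower limits is then at most $1/3$, however large $B$ is.
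\end{exm}

\section{Conclusions}
\label{Conclusion}
We proved the performance guarantee of the Lambert-Strict algorithm for feasible problems with bounded i.i.d.\ gains and an exact price search, in the corrected form of Section \ref{Problem}. Pricing time separates the per-slot problem into scalar problems. Averaging the per-slot maximum against an arbitrary feasible policy then supplies the only comparison that the drift argument needs. Measuring the drift from a polyhedral cone gives the same guarantee on almost every sample path, with no slack in the constraints.

\end{document}
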